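# RESTRICTED EIGENVALUES FROM FINELY ROUNDED GAUSSIAN COPULA DATA AT NEARLY THE GAUSSIAN-DESIGN SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the $s$-sparse eigenvalues of the latent correlation matrix $\Sigma$ of a $p$-dimensional Gaussian copula are at least a constant $\kappa$. For continuous margins, normal scores estimate all $s$-sparse quadratic forms of $\Sigma$ to small relative error from order $s\log p$ observations. Ties invalidate that analysis. We show that once a margin has an atom, every pairwise estimator with a fixed influence function needs order $s^2$ observations. We then show that this barrier is not information-theoretic for finely rounded data. If each atom of each unknown margin covers a latent interval of length at most $\sqrt\kappa$, then $e^{O(\sqrt{\log s})}s\log p/\varepsilon^2$ observations give relative error $\varepsilon$, for every $\varepsilon\in[s^{-1/2},1]$. The margins may be purely discrete, and no upper eigenvalue bound is assumed. The result follows from a general theorem. If a channel preserves a fixed fraction of every Gaussian log-likelihood ratio, in a sense we define, then a $d\times d$ covariance matrix with spectrum in $[\kappa,d]$ can be estimated in relative spectral norm from $d^{1+o(1)}$ outputs. The estimator is obtained by minimax duality and is not known to be efficiently computable.

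## 1 INTRODUCTION

Let $X=(X_1,\dots,X_p)^\top$ follow a Gaussian copula model in which ties are allowed:

$$X_j=g_j(Z_j),\qquad Z\sim N_p(0,\Sigma),\qquad \mathrm{diag}(\Sigma)=\mathbf 1,\tag{1}$$

where the $g_j$ are unknown and nondecreasing. We call a level set of $g_j$ a *cell*. Cells of positive length are the atoms of the $j$th margin. Given $n$ independent observations, we seek an estimator with small sparse relative error

$$\mathrm{err}_s(\widehat\Sigma)=\sup_{1\le\|v\|_0\le s}\frac{|v^\top(\widehat\Sigma-\Sigma)v|}{v^\top\Sigma v}.\tag{2}$$

This error controls restricted eigenvalues, sparse regression and sparse inverse correlation estimation.

For continuous margins, Zhao (2026) proves that the normal-score matrix makes (2) small once $n\gtrsim s\log p$. The only assumption on $\Sigma$ is a lower bound $\kappa$ on its $s$-sparse eigenvalues, so strong common factors are allowed. Earlier sparse spectral bounds for Kendall's tau and Spearman's rho also depend on the largest eigenvalues (Mitra & Zhang, 2014; Barber & Kolar, 2018). Zhao's argument uses the fact that a score column lies within squared distance about $\log\log n$ of its latent column. An atom raises that squared distance to order $n$.

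For tied data, the standard estimators work on one pair of columns at a time. Examples are the polychoric correlation (Olsson, 1979) and Kendall's tau with a bridge function (Fan et al., 2017). An entrywise error of order $\sqrt{\log p/n}$ controls (2) only when $n\gtrsim s^2\log p$. Dirksen et al. (2022) bound the absolute spectral error for one-bit data, with bounds that grow with $\|\Sigma\|$. Bhattacharyya et al. (2025) estimate censored Gaussians in relative Frobenius norm from a number of samples quadratic in the dimension and the condition number. The extended rank likelihood (Hoff, 2007) uses all columns jointly. However, general bounds for likelihood and testing methods pay the metric entropy of the model (Le Cam, 1973; Birgé, 1983), which is of order $s^2$ even on a known support. We know of no subquadratic guarantee for discrete margins under a lower eigenvalue bound alone.

Our central result, Theorem 2.1, gives one. If all cells have length at most $\sqrt\kappa$ and $s^{-1/2}\le\varepsilon\le1$, then $\mathrm{err}_s\le\varepsilon$ is attainable with high probability once

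$$n\ \ge\ e^{A\sqrt{\log s}}\;\frac{s\log p}{\varepsilon^2},\tag{3}$$

where $A$ depends only on $\kappa$. The resolution $\sqrt\kappa$ does not shrink with $n$, $p$ or $s$. In contrast, pairwise estimators with a fixed influence function need $n\gtrsim s^2$ (Proposition 2.6). Using the columns jointly therefore changes the exponent of the sample size.

The proof is indirect. By the minimax theorem it suffices to treat a random $\Sigma$. We lend the statistician $k$ additional unrounded observations. For a suitable large $k$, two further latent vectors are nearly independent given everything seen. Their joint law is rotation invariant, and this forces the predictive law of one latent vector to be nearly Gaussian, with no loss in the dimension.

Next, the long rounded sample leaves the $k$ lent observations little to say about the next *rounded* vector. For Gaussian laws, rounding loses only a constant fraction of the information. So the lent observations also say little about the next *latent* vector, and a much smaller $k$ must already make the predictive law nearly Gaussian. After $O(\sqrt{\log s})$ such reductions the lent sample can be discarded.

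Several ingredients have precedents. Conditioning to create independence is the pinning method of Montanari (2008) and Raghavendra & Tan (2012). The characterization of Gaussian laws by rotations is classical (Kac, 1939), and quantitative forms are used to test bosonic states (Girardi et al., 2025). Our information comparison adapts the test function of Haussler & Opper (1997). Exponential tails come from conditioning on a rare event, as in Marton (1986).

**Roadmap.** Section 2 states the results and Section 3 proves the two theorems. Section 4 treats two $\ell_1$-penalized programs, and Section 5 discusses limitations. Appendices A to D contain the remaining proofs.

**Notation.** Write $N_\Gamma$ for the centered Gaussian law with covariance $\Gamma$ and $\varphi_\Gamma$ for its density. The standard normal density and distribution function are $\phi$ and $\Phi$. Mutual information is $I(\cdot\,;\cdot)$. The squared Hellinger distance $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ is jointly convex, decreases under Markov kernels, and is at most $\mathrm{KL}(P\|Q)$. Since $p\le 2q+2(\sqrt p-\sqrt q)^2$,

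$$\int f\,dP\le 2\int f\,dQ+2mH^2(P,Q)\qquad\text{whenever }0\le f\le m.\tag{4}$$

Unless stated otherwise, $c,C>0$ depend only on $\kappa\in(0,1)$ and on the parameter $\alpha$ of Definition 2.3.

## 2 MAIN RESULTS

### 2.1 Rounded margins

We use two assumptions.

- **(A1)** $v^\top\Sigma v\ge\kappa\|v\|_2^2$ whenever $\|v\|_0\le s$.
- **(A2)** Every cell of every $g_j$ has length at most $\sqrt\kappa$.

Assumption (A2) covers continuous margins and any strictly increasing transform of $Z_j$ rounded to a regular or irregular grid of mesh at most $\sqrt\kappa$. It excludes binary and zero-inflated margins, which have unbounded cells.

**Theorem 2.1 (Sample size for rounded margins).** *There is $A=A(\kappa)$ with the following property. Let $2\le s\le p$ and $s^{-1/2}\le\varepsilon\le1$, and let $n$ satisfy (3). Then there is a randomized rank-based estimator $\widehat\Sigma$, with values in the correlation matrices, such that*
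$$\mathbb P\{\mathrm{err}_s(\widehat\Sigma)\le\varepsilon\}\ge1-1/p$$
*for every model (1) satisfying (A1) and (A2).*

The estimator uses $s$, $\kappa$ and $\varepsilon$, but not the margins. The sample size (3) is the Gaussian-design sample size multiplied by $s^{o(1)}$.

Let $\mathrm{RE}_\Sigma(s,c_0)$ be the infimum of $v^\top\Sigma v/\|v\|_2^2$ over nonzero $v$ with $\|v_{S^c}\|_1\le c_0\|v_S\|_1$ for some $|S|\le s$.

**Corollary 2.2 (Restricted eigenvalues).** *On the event of Theorem 2.1,*

$$|v^\top(\widehat\Sigma-\Sigma)v|\le\varepsilon\Big(v^\top\Sigma v+\frac{\|v\|_1^2}{s-1}\Big)\qquad\text{for all }v\in\mathbb R^p.\tag{5}$$

*Hence $|\mathrm{RE}_{\widehat\Sigma}(s,c_0)-\mathrm{RE}_\Sigma(s,c_0)|\le\varepsilon\{\mathrm{RE}_\Sigma(s,c_0)+2(1+c_0)^2\}$.*

Inequality (5) is the analogue for rounded data of Zhao (2026, eq. (6)).

### 2.2 General channels

Fix $d\ge2$ and put
$$\mathcal C=\{\Sigma:\kappa I_d\preceq\Sigma\preceq dI_d\},\qquad \mathcal C^+=\{\Gamma:\Gamma\succeq0.9\kappa I_d\}.$$
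A *channel* $K$ is a Markov kernel from $\mathbb R^d$ to a countable alphabet whose symbols all have positive probability under Gaussian input. Its output law under input $P$ is $KP$. For $\Gamma,\Gamma'\in\mathcal C^+$, draw $Z\sim N_\Gamma$ and $X\sim K(\cdot\mid Z)$, and set
$$\ell_Z=\frac{\varphi_{\Gamma'}(Z)}{\varphi_\Gamma(Z)},\qquad \ell_X=\frac{KN_{\Gamma'}(X)}{KN_\Gamma(X)}.$$

**Definition 2.3 (Informative channel).** For $\alpha\in(0,1/2]$, the channel is *$\alpha$-informative* if

$$\mathbb E\big[\ell_X^{1/2+\alpha}\,\ell_Z^{-\alpha}\big]\le1\qquad\text{for all }\Gamma,\Gamma'\in\mathcal C^+.\tag{6}$$

In words, the output retains a fixed fraction of the latent log-likelihood evidence against $\Gamma'$, up to an error with an exponential tail. The condition involves only two covariance matrices at a time. Appendix A shows that it implies

$$H^2(KN_\Gamma,KN_{\Gamma'})\ge\tfrac\alpha2H^2(N_\Gamma,N_{\Gamma'}).\tag{7}$$

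Fotakis et al. (2021) use a total-variation condition similar to (7) to estimate a Gaussian mean from coarse data.

Let $\varrho(\Gamma,\Gamma')=\sup_{v\ne0}|\log(v^\top\Gamma v/v^\top\Gamma'v)|$.

**Theorem 2.4 (From two points to the spectral norm).** *There is $B=B(\alpha,\kappa)$ with the following property. Let $K$ be a known $\alpha$-informative channel. Let $\omega=e^{B\sqrt{\log d}}$, $(4\sqrt d)^{-1}\le\varepsilon\le1$, $t\ge1$ and $n\ge\omega(d+t)/\varepsilon^2$. Then there is a randomized estimator $\widehat\Sigma$, taking finitely many values, such that*
$$\mathbb P\{\varrho(\widehat\Sigma,\Sigma)>\varepsilon\}\le e^{-t}$$
*whenever $\Sigma\in\mathcal C$ and the $n$ observations are iid from a law $Q$ with $H^2(Q,KN_\Sigma)\le\varepsilon^2/\omega$.*

The tolerance for $Q\ne KN_\Sigma$ will absorb the estimation of the margins. A *box channel* partitions each coordinate axis into intervals and reports the box containing $Z$.

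**Proposition 2.5 (Rounding is informative).** *A box channel whose intervals have length at most $1.3\sqrt\kappa$ is $\frac1{10}$-informative.*

### 2.3 Pairwise estimators

Suppose that all $g_j$ equal $g$. A symmetric estimator is *pairwise* if $\widehat\Sigma_{jk}=T_n(X_{\cdot j},X_{\cdot k})$ for $j<k$, where $T_n$ is invariant under permutations of the observations.

**Proposition 2.6 (Quadratic barrier).** *For $6\le s\le p$ there is a correlation matrix $\Sigma\succeq\kappa I_p$ at which pairwise estimators behave as follows.*

*(a) Suppose that $g$ has a cell of positive length and that, for independent columns,*
$$\mathbb E\Big|T_n-\frac1n\sum_{i=1}^n\psi(X_{ij},X_{ik})\Big|=o(n^{-1/2}),$$
*with $\psi$ fixed, centered and of finite positive variance. Then $\mathrm{err}_s(\widehat\Sigma)\to\infty$ in probability whenever $n\to\infty$ and $n=o(s^2)$. The same conclusion holds for the sine-transformed Kendall and Spearman matrices with continuous margins.*

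*(b) Suppose that $g$ rounds to a regular grid of mesh $w$, and that $T_n$ is bounded and satisfies $\frac{d}{d\rho}\mathbb E_\rho T_n\ge\frac12$ at latent correlation $\rho=0$. Then $\mathbb E\,\mathrm{err}_s(\widehat\Sigma)^2\ge c(\kappa,w)\,s^2/n$. Here $T_n$ may depend on $s$ and $p$.*

Part (b) shows that tuning the scores to the dimension does not remove the barrier for rounded data.

## 3 PROOFS OF THE MAIN RESULTS

### 3.1 Three lemmas on Gaussian mixtures

The lemmas are proved in Appendix B. None of their constants depends on $d$.

**Lemma 3.1 (Near independence implies near normality).** *Let $\Sigma$ be random with finitely many values in $\mathcal C$. Put $P=\mathbb EN_\Sigma$ and $J=\mathbb E(N_\Sigma\otimes N_\Sigma)$. Then some $\Gamma\in\mathcal C^+$ satisfies*
$$H^2(P,N_\Gamma)\le C\,H^2(J,P\otimes P).$$

For a law $P$ with density $p$ and a positive probability density $q$, define the truncated divergence
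$$D_m(P\|q)=\int\min\{m,\log_+(p/q)\}\,dP.$$

**Lemma 3.2 (Martingale increments).** *Let $P_0,\dots,P_k$ be random laws whose positive densities form a martingale, and let $q$ be nonrandom. For integers $1\le m\le k$,*
$$\sum_{l<m}\mathbb EH^2(P_{l+1},P_l)\le3\,\mathbb ED_m(P_k\|q)+12.$$

**Lemma 3.3 (Information comparison).** *Let $K$ be $\alpha$-informative. Let a random element $U$ determine a law $P_U$ with a density on $\mathbb R^d$, a law $F_U$ on the alphabet, and a matrix $\Gamma_U\in\mathcal C^+$. Suppose that*
$$\mathbb EH^2(P_U,N_{\Gamma_U})\le\eta,\qquad \mathbb EH^2(F_U,KN_{\Gamma_U})\le\eta.$$
*Put $\mathcal I=\mathbb E\,\mathrm{KL}(F_U\|\mathbb EF_U)$ and $q=\mathbb E\varphi_{\Gamma_U}$. Then, for every $m\ge1$,*
$$\mathbb ED_m(P_U\|q)\le10(\mathcal I+1)/\alpha+10m\eta.$$

### 3.2 Removing the auxiliary sample

In this subsection and the next, $X_i$ denotes the $i$th channel output. Let $(\Sigma,X_1,\dots,X_n)$ be jointly distributed, with the $X_i$ not necessarily conditionally independent. Given these variables, let $Y,Y_1,Y_2,\dots$ be iid from $N_\Sigma$. Define the latent and observed predictive laws
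$$P_{i,k}=\mathrm{Law}(Y\mid X_{<i},Y_{\le k}),\qquad F_{i,k}=\mathrm{Law}(X_i\mid X_{<i},Y_{\le k}).$$
Write $\overline{\mathbb E}$ for expectation followed by averaging over $n/2<i\le n$.

**Proposition 3.4.** *Let $K$ be $\alpha$-informative, $0<\delta\le1/2$, $L=\log\{d/(\kappa\delta)\}$ and $n\ge dL/\delta+\delta^{-2}$. Suppose that $\Sigma$ takes at most $e^{C_0d^2L}$ values in $\mathcal C$ and that*

$$\frac1n\sum_{i=1}^ne_i\le C_0\delta,\qquad e_i:=\mathbb EH^2\big(\mathrm{Law}(X_i\mid\Sigma,X_{<i}),KN_\Sigma\big).\tag{8}$$

*Then there are an integer $k\ge0$ and random matrices $\Gamma_{i,k}\in\mathcal C^+$ such that*

$$\overline{\mathbb E}\big[H^2(P_{i,k},N_{\Gamma_{i,k}})+H^2(F_{i,0},KN_{\Gamma_{i,k}})\big]\le e^{C\sqrt{\log(dL)}}\,\delta.\tag{9}$$

*Here $C$ may also depend on $C_0$.*

The second term of (9) contains $F_{i,0}$, which does not involve the auxiliary sample.

*Proof.* Put $h_k=\overline{\mathbb E}H^2(P_{i,k+1},P_{i,k})$ and $\mathcal I_k=\overline{\mathbb E}\,\mathrm{KL}(F_{i,k}\|F_{i,0})$.

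*Step 1: Gaussian approximation.* Apply Lemma 3.1 to the posterior law of $\Sigma$ given $(X_{<i},Y_{\le k})$. Here $J$ is the conditional law of $(Y_{k+1},Y)$, so $H^2(J,P\otimes P)$ is the conditional expectation of $H^2(P_{i,k+1},P_{i,k})$. Also, $\mathbb EH^2(F_{i,k},KP_{i,k})\le e_i$ by convexity. For every $k$ we obtain $\Gamma_{i,k}\in\mathcal C^+$, a function of $(X_{<i},Y_{\le k})$, with

$$\overline{\mathbb E}\big[H^2(P_{i,k},N_{\Gamma_{i,k}})+H^2(F_{i,k},KN_{\Gamma_{i,k}})\big]\le C(h_k+\delta).\tag{10}$$

*Step 2: a starting value of $k$.* Let $p_{i,0}$ be the density of $P_{i,0}$, and let $\iota_i=\log\{\varphi_\Sigma(Y)/p_{i,0}(Y)\}$. On $\mathcal C$ we have $\varphi_\Sigma\le(d/\kappa)^{d/2}\varphi_{dI}$. Hence
$$\mathbb Ee^{\iota_i}=\mathbb E\int\frac{\varphi_\Sigma^2}{p_{i,0}}\le(d/\kappa)^{d/2}\le e^{dL}.$$
By the chain rule,
$$\sum_{k\ge0}\mathbb EH^2(P_{i,k+1},P_{i,k})\le I(\Sigma;Y\mid X_{<i})=\mathbb E\iota_i\le dL.$$
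So some $k\le dL/\delta$ has $h_k\le\delta$.

*Step 3: the auxiliary sample says little about the next output.* We have $\sum_iI(\Sigma;X_i\mid X_{<i})\le C_0d^2L$. With (8) and Markov's inequality, this gives an index $i_0\le n/2$ such that
$$I(\Sigma;X_{i_0}\mid X_{<i_0})\le Cd^2L/n\le Cd\delta,\qquad e_{i_0}\le C\delta.$$
Apply Lemma 3.3 conditionally on $X_{<i_0}$, with $U=\Gamma_U=\Sigma$, $P_U=N_\Sigma$, $F_U=\mathrm{Law}(X_{i_0}\mid\Sigma,X_{<i_0})$ and $m=dL$. Step 2 gives $\mathbb E(\iota_{i_0}-dL)_+\le1$, so the truncation costs at most one. Therefore
$$R:=I(\Sigma;Y\mid X_{<i_0})\le C(1+dL\delta)\le Cn\delta^2.$$
The $Y_l$ are iid and independent of the outputs given $\Sigma$. Thus
$$\sum_{i\ge i_0}I(X_i;Y_{\le k}\mid X_{<i})\le I(\Sigma;Y_{\le k}\mid X_{<i_0})\le kR,$$
and consequently

$$\mathcal I_k\le Ck\delta^2\qquad\text{for every }k.\tag{11}$$

*Step 4: shortening the auxiliary sample.* Let $r=e^{\sqrt{\log(dL)}}$. Suppose that $k>1/\delta$, and put $m=\lceil\max(k/r,1/\delta)\rceil\le k$. Conditionally on $X_{<i}$, apply Lemma 3.3 with $U=Y_{\le k}$, $P_U=P_{i,k}$, $F_U=F_{i,k}$ and $\Gamma_U=\Gamma_{i,k}$. Then apply Lemma 3.2, with the same $q$, to the martingale $(P_{i,l})_{l\le k}$. The resulting bound is linear in $\mathcal I$ and $\eta$, so it can be averaged. By (10) and (11),

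$$\min_{l<m}h_l\le\frac Cm\big\{k\delta^2+1+m(h_k+\delta)\big\}\le C(h_k+r\delta).\tag{12}$$

The minimizing index satisfies $l\le\max(k/r,1/\delta)$.

Start from the $k$ of Step 2 and iterate (12). After at most $\sqrt{\log(dL)}+1$ rounds we reach an index $k\le1/\delta$ with $h_k\le e^{C\sqrt{\log(dL)}}\delta$. For this index, (11) gives $\overline{\mathbb E}H^2(F_{i,k},F_{i,0})\le C\delta$. Together with (10), this proves (9). □

### 3.3 Proof of Theorem 2.4

Put $\delta=\varepsilon^2e^{-B_0\sqrt{\log d}}$ and $L=\log\{d/(\kappa\delta)\}$, with $B_0$ large and fixed below. Since $\varepsilon^{-2}\le16d$, we have $L\le C(1+B_0)\log d$. If $B$ is large enough in terms of $B_0$, the hypotheses imply
$$n\ge(t+dL)/\delta+\delta^{-2},\qquad H^2(Q,KN_\Sigma)\le\delta.$$

*Reduction to a prior.* Let $\mathcal N$ be a $c\kappa\sqrt\delta$-net of $\mathcal C$ in Frobenius norm, with $\log|\mathcal N|\le Cd^2L$. Replacing $\Sigma$ by its nearest net point costs at most $\sqrt\delta$ in Hellinger distance and at most $\varepsilon/2$ in $\varrho$. It therefore suffices to attain $\varrho$-error $\varepsilon/2$ over the parameters
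$$\theta=(\Sigma,Q),\qquad \Sigma\in\mathcal N,\quad H^2(Q,KN_\Sigma)\le4\delta.$$
Randomized rules with values in $\mathcal N$ form a compact convex set in the product topology. Each error probability is a continuous affine function of the rule. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes error by $e^{-t}$ for every finitely supported prior.

Fix such a prior. Given the data, draw $\theta'=(\Sigma',Q')$ from the posterior and report $\Sigma'$. The pairs $(\theta,X_{\le n})$ and $(\theta',X_{\le n})$ have the same law. Suppose, for a contradiction, that $\mathbb P\{\varrho(\Sigma,\Sigma')>\varepsilon/2\}>e^{-t}$.

*Fixing a direction.* Take a $c\kappa\varepsilon/d$-net of the unit sphere and a geometric grid of ratio $e^{\varepsilon/8}$ covering $[\kappa,d]$. There are at most $e^{CdL}$ pairs $(v,a)$ from these two sets. After exchanging $\theta$ and $\theta'$ if necessary, one pair makes the event

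$$\{v^\top\Sigma v\le a,\quad v^\top\Sigma'v\ge e^{\varepsilon/8}a\}\tag{13}$$

have probability at least $e^{-t-CdL}$. From now on, all laws are conditional on (13).

The conditioned law of $(\theta,X_{\le n})$ has Kullback–Leibler divergence at most $t+CdL\le Cn\delta$ from the original law. The chain rule gives
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i\mid\theta,X_{<i})\,\|\,Q\big)\le Cn\delta.$$
By the triangle inequality and convexity, (8) holds for $\Sigma$. For the same reason it holds for $\Sigma'$.

*The contradiction.* Apply Proposition 3.4 to $\Sigma$ and to $\Sigma'$, with separate auxiliary samples. This gives $P_{i,k},\Gamma_{i,k}$ and $P'_{i,k'},\Gamma'_{i,k'}$. The law $F_{i,0}=\mathrm{Law}(X_i\mid X_{<i})$ is the same in both applications. Hence (9) makes $KN_{\Gamma_{i,k}}$ close to $KN_{\Gamma'_{i,k'}}$. By (7) and a second use of (9),
$$\overline{\mathbb E}H^2(P_{i,k},P'_{i,k'})\le e^{C\sqrt{\log(dL)}}\delta.$$

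On the other hand, by (13), these two mixtures assign probabilities differing by at least $c\varepsilon$ to the slab $\{z:(v^\top z)^2\le a\}$. So $H^2(P_{i,k},P'_{i,k'})\ge c\varepsilon^2$ almost surely. It follows that
$$c\le\exp\big\{C\sqrt{\log d+\log(1+B_0)}-B_0\sqrt{\log d}\big\}.$$
This is false for all $d\ge2$ once $B_0=B_0(\alpha,\kappa)$ is large enough. □

### 3.4 Proofs of Theorem 2.1 and Corollary 2.2

The next lemma, proved in Appendix C, replaces the unknown margins by a known channel.

**Lemma 3.5 (Estimated cells).** *Assume (A1) and (A2). Let $0<\eta\le1$, $T=\sqrt{2\log(s/\eta)}$ and $n\ge e^{CT}s\log(pn)/\eta$. From $n$ observations one can construct a box channel $\widehat K$ with intervals of length at most $1.3\sqrt\kappa$, and a coordinatewise map $\chi$ from observations to boxes that uses only comparisons. With probability at least $1-p^{-2}$ over this construction, a fresh observation $X$ satisfies*
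$$H^2\big(\mathrm{Law}(\chi(X)_S),\widehat K_SN_{\Sigma_{SS}}\big)\le5\eta\qquad\text{for every }|S|=s.$$

We use Theorem 2.4 with $d=s$, $\alpha=1/10$, accuracy $\varepsilon/4$ and $t=(s+2)\log p$. Define $\eta$ by $5\eta=(\varepsilon/4)^2/\omega$, so that $T\le C\sqrt{\log s}$. Discard observations so that $n$ is the least integer satisfying (3). Then $\log(pn)\le C(1+A)\log p$. For large $A$, half of the sample meets the requirement of Lemma 3.5 and the other half meets that of Theorem 2.4.

Construct $\widehat K$ and $\chi$ from the first half, and condition on the event of Lemma 3.5. For each $|S|=s$ we have $\Sigma_{SS}\in\mathcal C$, and $\widehat K_S$ is informative by Proposition 2.5. Theorem 2.4, applied to the second half, gives estimates $\widehat\Sigma_S$. A union bound shows that, with probability at least $1-p^{-2}$, all of them satisfy $\varrho(\widehat\Sigma_S,\Sigma_{SS})\le\varepsilon/4$.

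Let $\widehat\Sigma$ be any correlation matrix whose $S\times S$ block is within $\varrho$-distance $\varepsilon/4$ of $\widehat\Sigma_S$ for every $S$, or $I_p$ if there is none. On the two events above, $\Sigma$ is feasible. Hence $\mathrm{err}_s(\widehat\Sigma)\le e^{\varepsilon/2}-1\le\varepsilon$. This proves Theorem 2.1.

For Corollary 2.2 we use Maurey's sampling argument, as in Oliveira (2016). Each matrix $M=\varepsilon\Sigma\pm(\widehat\Sigma-\Sigma)$ has diagonal $\varepsilon$ and is nonnegative on $s$-sparse vectors. Let $V$ be the average of $s$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then
$$0\le\mathbb EV^\top MV=(1-1/s)\,v^\top Mv+\varepsilon\|v\|_1^2/s,$$
which is (5). On the cone, $\|v\|_1^2/(s-1)\le2(1+c_0)^2\|v\|_2^2$, and the second claim follows. □

## 4 APPLICATIONS

Let $\widehat\Sigma$ be the estimator of Theorem 2.1. It is positive semidefinite, so both programs below are convex.

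For regression, let $\beta^\star$ be the coefficient vector of $Z_1$ on the other latent coordinates. Let $\widehat\beta$ minimize
$$\tfrac12\beta^\top\widehat\Sigma_{-1,-1}\beta-\widehat\Sigma_{1,-1}\beta+\lambda\|\beta\|_1.$$
For graphical models, suppose that $\Sigma$ is invertible, and put $\theta_j^\star=\Sigma^{-1}e_j$. Let $\widehat\theta_j$ minimize
$$\tfrac12\theta^\top\widehat\Sigma\theta-e_j^\top\theta+\lambda\|\theta\|_1.$$

**Corollary 4.1.** *Assume (A2), $\mathrm{RE}_\Sigma(s,7)\ge\kappa$, $s^{-1/2}\le\varepsilon\le c$ and (3). Take $\lambda=C_\lambda\varepsilon/\sqrt s$ for a suitable $C_\lambda=C_\lambda(\kappa)$. With probability at least $1-1/p$:*

1. *If $\|\beta^\star\|_0<s$, then $\|\widehat\beta-\beta^\star\|_2\le C\varepsilon$ and $\|\widehat\beta-\beta^\star\|_1\le C\varepsilon\sqrt s$.*
2. *The same bounds hold for $\widehat\theta_j-\theta_j^\star$, for every $j$ with $\|\theta_j^\star\|_0\le s$.*

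In this range of accuracies the $\ell_2$ rate is $s^{o(1)}\sqrt{s\log p/n}$. The $\ell_1$ norms of the targets do not enter. The proof is in Appendix D.

## 5 DISCUSSION

With strong factors, the rounding errors of different columns share nonlinear functions of those factors. A sparse contrast can cancel the factors without cancelling these functions. This produces the error of order $s/\sqrt n$ in Proposition 2.6. Theorem 2.1 shows that the joint distribution contains enough information to remove it. The separation concerns orders of growth, since the constant in Proposition 2.6 can be very small on a fine grid.

Three questions remain open.

- **Computation.** The proof gives no efficient algorithm.
- **The subpolynomial factor.** The factor $e^{A\sqrt{\log s}}$ arises mainly from the constant lost in each use of (12), and it may be removable.
- **Wider cells.** The proof of (6) needs cells of length comparable to $\sqrt\kappa$. Verifying (6) for coarser rounding would extend Theorem 2.4 to that case. We make no positive claim for unbounded cells.

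## AI USE STATEMENT

The results, proofs and text were produced by an AI system and have not been independently refereed.

## A PROOFS FOR SECTION 2

*Proof of (7).* Put $a=1/4+\alpha/2\le1/2$ and $\rho=\mathbb E\ell_Z^{1/2}$. The Cauchy–Schwarz inequality, (6) and Jensen's inequality give
$$\mathbb E\ell_X^a\le(\mathbb E\ell_Z^\alpha)^{1/2}\le\rho^\alpha\le1-\alpha(1-\rho).$$
Convexity of $a\mapsto x^a$ gives $x^a\ge2(1-a)\sqrt x-(1-2a)x$. Hence $\mathbb E\ell_X^a\ge1-H^2(KN_\Gamma,KN_{\Gamma'})$. Since $1-\rho=H^2(N_\Gamma,N_{\Gamma'})/2$, the claim follows. □

*Proof of Proposition 2.5.* A law has Poincaré constant at most $C_P$ if $\mathrm{Var}f\le C_P\mathbb E\|\nabla f\|_2^2$ for all smooth $f$. We use two known facts.

- A log-concave density on an interval of length $w$ has Poincaré constant at most $w^2/\pi^2$ (Payne & Weinberger, 1960; Ferone et al., 2012). The bound passes to products.
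- A density $e^{-V}$ with $\nabla^2V\succeq\lambda I$ has Poincaré constant at most $1/\lambda$ (Brascamp & Lieb, 1976).

*A Poincaré inequality on a box.* Put $a=1.69\kappa/\pi^2$ and $b=1/(0.9\kappa)$, so that $ab<0.191$. Let $Z$ have density proportional to $e^{-z^\top\Omega z/2}$ on one box, where $-0.1bI\preceq\Omega\preceq1.1bI$. We claim that

$$\mathrm{Var}f(Z)\le\frac1{4b}\mathbb E\|\nabla f(Z)\|_2^2.\tag{14}$$

We use the decomposition of Bauerschmidt & Bodineau (2019). Let $M=1.1bI-\Omega$, so that $0\preceq M\preceq1.2bI$. Let $W=M^{1/2}Z+\xi$ with $\xi$ independent and standard normal. Given $W$, the coordinates of $Z$ are independent and log-concave. The conditional Poincaré constant is thus at most $a$, and $\mathrm{Cov}(Z\mid W)\preceq aI$.

The negative log-density of $W$ has Hessian $I-M^{1/2}\mathrm{Cov}(Z\mid W)M^{1/2}\succeq(1-1.2ab)I$. Moreover,
$$\|\nabla_W\mathbb E[f\mid W]\|_2^2=\|M^{1/2}\mathrm{Cov}(Z,f\mid W)\|_2^2\le1.2ab\,\mathrm{Var}(f\mid W).$$
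The law of total variance now gives
$$\mathrm{Var}f\le\frac{\mathbb E\,\mathrm{Var}(f\mid W)}{1-1.2ab}\le\frac a{1-1.2ab}\mathbb E\|\nabla f\|_2^2.$$
Since $0.191/(1-1.2\cdot0.191)<1/4$, this proves (14).

*The likelihood ratio within a box.* Let $D=(\Gamma'^{-1}-\Gamma^{-1})/2$. Then $\|D\|\le b/2$ and $\log\ell_Z=\text{const}-Z^\top DZ$. Fix a box $x$, and put $G_x(t)=\log\mathbb E[\ell_Z^t\mid X=x]$. Thus $G_x(0)=0$ and $\ell_X=e^{G_X(1)}$.

Let $\mathbb E_t$ denote the conditional law tilted by $\ell_Z^t$, and put $u_x(t)=\mathbb E_t\|DZ\|_2^2$. For $-0.1\le t\le1$, inequality (14) applies to this law, with $\Omega=(1-t)\Gamma^{-1}+t\Gamma'^{-1}$. It gives
$$G_x''(t)=\mathrm{Var}_t(Z^\top DZ)\le\frac{u_x(t)}b,\qquad |u_x'(t)|=|\mathrm{Cov}_t(\|DZ\|_2^2,Z^\top DZ)|\le\frac{u_x(t)}2.$$
Hence $G_x''\le e^{0.3}u_x(1/2)/b$ on this interval.

The functional $G\mapsto0.6\,G(1)+G(-0.1)-G(0.5)-0.6\,G(0)$ vanishes on affine functions. It equals the integral of $G''$ against a kernel that is $0.1+t$ on $[-0.1,0]$, $0.1+0.4t$ on $[0,0.5]$, and $0.6(1-t)$ on $[0.5,1]$. This kernel is nonnegative and has mass $0.18$. As $0.18e^{0.3}<1/4$,
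$$0.6\,G_x(1)+G_x(-0.1)\le G_x(1/2)+u_x(1/2)/(4b).$$

*Averaging over boxes.* Let $\Gamma_*^{-1}=(\Gamma^{-1}+\Gamma'^{-1})/2$ and $E=\Gamma_*^{1/2}D\Gamma_*^{1/2}$, so that $\|E\|<1$. Tilting $N_\Gamma$ by $\ell_Z^{1/2}$ gives $N_{\Gamma_*}$, with normalizing constant $\det(I-E^2)^{1/4}$. Also, $\Gamma_*^{1/2}D^2\Gamma_*^{1/2}=E\Gamma_*^{-1}E\preceq bE^2$. By Jensen's inequality,
$$\mathbb E\big[\ell_X^{0.6}\ell_Z^{-0.1}\big]\le\det(I-E^2)^{1/4}\int e^{\|Dz\|_2^2/(4b)}dN_{\Gamma_*}(z)\le\frac{\det(I-E^2)^{1/4}}{\det(I-E^2/2)^{1/2}}.$$
The last ratio is at most one because $\sqrt{1-y}\le1-y/2$. □

*Proof of Proposition 2.6.* Let $f_1,f_2$ be independent standard normal variables, and put $f_3=(f_1+f_2)/\sqrt2$. With $v=(1,1,-\sqrt2)$ we have $\sum_av_af_a=0$. Let $f'$ be an independent copy of $f$.

Attach $m=\lfloor s/6\rfloor$ latent coordinates to each of these six factors. Each coordinate is $\sqrt{1-\kappa}$ times its factor plus independent $N(0,\kappa)$ noise. List the coordinates attached to $f$ first, and make all remaining coordinates independent. Then $\Sigma\succeq\kappa I$.

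Let $u$ equal $v_a/\sqrt m$ on the coordinates of $f_a$ and zero elsewhere. Define $u'$ likewise from $f'$. The vectors $u\pm u'$ are $s$-sparse, and both have latent variance $8\kappa$. Therefore
$$\mathrm{err}_s(\widehat\Sigma)\ge|u^\top\widehat\Sigma u'|/(4\kappa).$$

Regard a centered square-integrable $\psi$ as a function of two independent latent coordinates. Expand it as $\sum c_{kl}\,\mathsf h_k\otimes\mathsf h_l$ in orthonormal Hermite polynomials. For one observation, put $\Psi_m=m^{-1}\sum_{j,j'}u_ju'_{j'}\psi(Z_j,Z_{j'})$ and $\Psi=\mathbb E[\Psi_m\mid f,f']$. Conditional independence gives $\mathbb E(\Psi_m-\Psi)^2=O(1/m)$. Mehler's formula gives

$$\mathbb E\Psi^2=\sum_{k,l}c_{kl}^2(1-\kappa)^{k+l}\nu_k\nu_l,\qquad \nu_k=\mathbb E\Big(\sum_av_a\mathsf h_k(f_a)\Big)^2.\tag{15}$$

Here $\nu_0=(2-\sqrt2)^2$ and $\nu_k=4(1-2^{(1-k)/2})$ for $k\ge1$. In particular, $\nu_k\ge1/3$ for $k\ne1$.

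(a) If (15) vanishes, then $\psi(x,y)=x\,a(y)+b(x)\,y$ for some square-integrable $a,b$. Choose a bounded function $r$, supported in one cell, with $\int r\phi=0$ and $\int xr\phi=1$. Since $\psi$ is constant in $x$ on that cell, integrating against $r(x)\phi(x)$ shows that $a(y)$ is a multiple of $y$. Likewise $b(x)$ is a multiple of $x$. Then $\psi$ is a multiple of $xy$, and the same integration forces $\psi=0$, a contradiction. Hence $\mathbb E\Psi^2>0$.

For the Kendall and Spearman estimators with continuous margins, the Hoeffding decomposition gives the stated expansion, with $\psi$ a positive multiple of $(\Phi(x)-\frac12)(\Phi(y)-\frac12)$. Then $c_{33}\ne0$, so again $\mathbb E\Psi^2>0$.

In either case, only independent pairs of columns enter $u^\top\widehat\Sigma u'$. Averaging their expansions shows that $\sqrt n\,u^\top\widehat\Sigma u'/m$ converges in law to $N(0,\mathbb E\Psi^2)$. Since $m/\sqrt n\to\infty$, the claim follows.

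(b) For independent columns, define $\psi=n(\mathbb E[T_n\mid Z_{1j},Z_{1k}]-\mathbb ET_n)$. The score at $\rho=0$ is $\sum_iZ_{ij}Z_{ik}$, so $c_{11}\ge1/2$. Projecting onto functions of the factors of single observations gives
$$\mathrm{Var}(u^\top\widehat\Sigma u')\ge m^2\,\mathbb E\Psi^2/n.$$
It remains to bound (15) below, uniformly in $\psi$.

Let $\tau$ be a cell endpoint and $\vartheta=2\pi/w$. The function $G(z)=\{1-\cos\vartheta(z-\tau)\}\phi(z)$ vanishes at all endpoints. Thus $r=-G'/\phi$ has Gaussian mean zero on every cell. Integration by parts shows that its Hermite coefficients satisfy
$$r_0=0,\qquad r_1=\int G>0,\qquad |r_k|\le\frac{\sqrt k\,\vartheta^{k-1}}{\sqrt{(k-1)!}}\quad(k\ge2).$$
The function $z-r(z)/r_1$ has the same cell means as $z$, and it contains only degrees $k\ge2$. Hence
$$\tfrac12\le c_{11}=r_1^{-2}\sum_{k,l\ge2}c_{kl}r_kr_l.$$
Since $\sum_kr_k^2(1-\kappa)^{-k}<\infty$, the Cauchy–Schwarz inequality and (15) give $\mathbb E\Psi^2\ge c(\kappa,w)$. □

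## B PROOFS FOR SECTION 3.1

*Proof of Lemma 3.1.* Let $h=H(J,P\otimes P)$. Since $H^2\le2$, we may assume that $h$ is below a small universal constant.

*A local inequality.* Let $p$ be the density of $P$. Choose $\Gamma\succ0$ to maximize $a=\int\sqrt{p\varphi_\Gamma}$. This affinity tends to zero as $\Gamma$ degenerates or diverges, so a maximizer exists and can be chosen measurably in the mixing weights. Write $\sqrt{p/\varphi_\Gamma}=a+f$ in $L^2(N_\Gamma)$, and put $b=\|f\|=\sqrt{1-a^2}$.

The function $f$ is centered and even. The first-order condition for $\Gamma$ makes it orthogonal to all centered quadratic forms. Its Hermite expansion is therefore $f=\sum_{k\ge4}f_k$, over even degrees.

Let $\Pi$ average a function of $(z,z')$ over the rotations
$$(z,z')\mapsto(z\cos t+z'\sin t,\ -z\sin t+z'\cos t).$$
This is an orthogonal projection in $L^2(N_\Gamma\otimes N_\Gamma)$. The law $J$ is invariant under these rotations, so
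$$\|(I-\Pi)\{(a+f)\otimes(a+f)\}\|\le h.$$
For $F=f(z)+f(z')$ we have $\|F\|^2=2b^2$. By Mehler's formula,
$$\|\Pi F\|^2=4\sum_{k\ge4}\|f_k\|^2\,\frac1{2\pi}\int_0^{2\pi}\cos^kt\,dt\le\tfrac32b^2.$$
Since $\|f\otimes f\|=b^2$, we obtain $ab/\sqrt2-b^2\le h$. If $b\le1/3$, then $a/\sqrt2\ge2/3$, and hence $b\le3h$. Thus either $b\le3h$ or $b>1/3$.

*Excluding the second case.* Replace $\Sigma$ by $(1-\lambda)\Sigma+\lambda I$ for $\lambda\in[0,1]$, and let $b(\lambda)$ be the resulting value of $b$. This replacement applies the same Markov kernel independently to $z$ and $z'$, so it cannot increase $H(J,P\otimes P)$. The dichotomy therefore holds for every $\lambda$, with the same $h$. The function $b(\lambda)$ is continuous and $b(1)=0$. For $h<1/9$ it follows that $b(0)\le3h$. Hence
$$H^2(P,N_\Gamma)=2(1-a)\le2b^2\le18h^2.$$

Finally, for a unit vector $v$, the slab $\{|v^\top z|\le\sqrt\kappa\}$ has $P$-probability at most $2\Phi(1)-1$. If $v^\top\Gamma v<0.9\kappa$, its $N_\Gamma$-probability is at least $2\Phi(0.9^{-1/2})-1$. This is impossible for small $h$, so $\Gamma\in\mathcal C^+$. □

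*Proof of Lemma 3.2.* Let $M_l=p_l/q$ and $a=e^{m+2}$. Define $\Lambda(x)=x\log x$ on $[0,a]$, and extend it linearly with slope $m+3$. This function is convex and satisfies
$$-1\le\Lambda(x)\le x\min(m+3,\log_+x),\qquad mx\mathbf 1\{x>e^m\}\le\Lambda(x)+1.$$
For $y\le e^m$ and all $x\ge0$,
$$\Lambda(x)-\Lambda(y)-\Lambda'(y)(x-y)\ge(\sqrt x-\sqrt y)^2.$$
For $x\le a$ this is the usual comparison of relative entropy with Hellinger distance. For $x>a$ the left side is $x\log(a/y)-a+y\ge x+y$.

When $M_l>e^m$, the conditional expectation of $(\sqrt{M_{l+1}}-\sqrt{M_l})^2$ is at most $2M_l$. Put $V_l=\mathbb E\int q\Lambda(M_l)$, which is nondecreasing in $l$. The two cases together give
$$\mathbb EH^2(P_{l+1},P_l)\le V_{l+1}-V_l+\frac2m(V_k+1).$$
The sum over $l<m$ is at most $3(V_k+1)$, and $V_k\le\mathbb ED_m(P_k\|q)+3$. □

*Proof of Lemma 3.3.* Write $G_U=KN_{\Gamma_U}$ and $a=1/4+\alpha/2$. Let $\mathbb E'$ average over an independent copy $U'$ of $U$, and define
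$$W(U,x)=\frac{G_U(x)^a}{\mathbb E'G_{U'}(x)^a}.$$
For each $x$, the mean of $W(U,x)$ over $U$ is one. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\int\log(1+W)\,dF_U\le\mathcal I+\log2.$$

Now draw $Z\sim N_{\Gamma_U}$ and $X\sim K(\cdot\mid Z)$. Form $\ell_Z$ and $\ell_X$ for the pair $(\Gamma_U,\Gamma_{U'})$. Put
$$\iota=\log\frac{\varphi_{\Gamma_U}(Z)}{q(Z)}=-\log\mathbb E'\ell_Z,\qquad \Xi=\mathbb E'\big[\ell_X^{2a}\ell_Z^{-\alpha}\big].$$
By (6), $\mathbb E\Xi\le1$. The Cauchy–Schwarz and Jensen inequalities give
$$W(U,X)^{-2}=(\mathbb E'\ell_X^a)^2\le\Xi\;\mathbb E'\ell_Z^\alpha\le\Xi e^{-\alpha\iota}.$$
Consequently,
$$\min(m,\iota_+)\le\min\big\{m,\tfrac2\alpha\log(1+W)\big\}+\tfrac1\alpha\log_+\Xi.$$
Use (4) to pass from $G_U$ to $F_U$ in the first term. Since $\mathbb E\log_+\Xi\le1$,
$$\mathbb E\min(m,\iota_+)\le4(\mathcal I+1)/\alpha+2m\eta.$$
By (4) again, the same expectation with $Z\sim P_U$ is at most $8(\mathcal I+1)/\alpha+6m\eta$.

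It remains to add the contribution of $\log_+(p_U/\varphi_{\Gamma_U})$, where $p_U$ is the density of $P_U$. This term is less than $2$ unless $p_U>4\varphi_{\Gamma_U}$. The latter event has $P_U$-probability at most $4H^2(P_U,N_{\Gamma_U})$. The truncated contribution is therefore at most $2+4m\eta$, and the lemma follows. □

## C PROOF OF LEMMA 3.5

*Estimated cut points.* Fix a coordinate with distribution function $F$ and empirical distribution function $\widehat F$. Put $\tau(x)=\Phi^{-1}(F(x))$ and $\widehat\tau(x)=\Phi^{-1}(\widehat F(x))$. The events $\{X_j\le x\}$ and $\{Z_j\le\tau(x)\}$ agree almost surely. By (A2), every closed interval of length $\sqrt\kappa$ contains a value of $\tau$.

Let $u=\log(pn)/n$, so that $u\le e^{-CT-T^2/2}$ by assumption. Apply Bernstein's inequality to the latent empirical distribution functions on a quantile grid of mesh $1/n$. With probability at least $1-p^{-2}$, for all coordinates and all $x$,
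$$|\widehat F(x)-F(x)|\le C'\big\{\sqrt{u\,\Phi(-|\tau(x)|)}+u\big\}.$$
Work on this event. The derivative of $\log\Phi(-z)$ is bounded away from zero for $z\ge-1$, and $\Phi(-z)\ge\phi(z+1)$ for $z\ge0$. If the constant in the sample-size condition is large enough, it follows that

$$|\widehat\tau(x)-\tau(x)|^2\le\frac{C'u}{\phi(|\tau(x)|+1)}\le10^{-4}\kappa\qquad\text{whenever }|\tau(x)|\le T+5.\tag{16}$$

*The channel.* Choose observed values $x_0<\dots<x_J$ whose estimated cuts $\widehat\tau_l=\widehat\tau(x_l)$ satisfy
$$\widehat\tau_0\in[-T-3,-T-1],\qquad \widehat\tau_J\in[T+1,T+3],\qquad \widehat\tau_l-\widehat\tau_{l-1}\in[0.1\sqrt\kappa,1.3\sqrt\kappa].$$
Such a choice exists. Start at a true cut in $[-T-2.5,-T-1.5]$, and move through true cuts with gaps in $[0.15\sqrt\kappa,1.15\sqrt\kappa]$ until passing $T+1.5$. By (16), their estimates qualify, and each estimate is attained at an observed value. Off the good event, use any fixed admissible channel if no choice exists.

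For any qualifying choice, monotonicity and (16) force the true cuts $\tau_l=\tau(x_l)$ into $[-T-5,T+5]$. So (16) applies to them.

Let $\widehat K$ use the cuts $\widehat\tau_l$, continued in both directions with gaps $\sqrt\kappa$. Let $\chi$ send $(x_{l-1},x_l]$ to $(\widehat\tau_{l-1},\widehat\tau_l]$, and send all other values to one fixed interval.

*The misspecification error.* Let $\zeta_j$ interpolate the values $\widehat\tau_l-\tau_l$ linearly between the points $\tau_l$, and let it be constant outside them. Then $|\zeta_j'|\le1/4$. By (16), $\zeta_j^2+\zeta_j'^2\le C'u/\phi(|z|+3)$ between the extreme cuts. Outside them, $|z|>T$ and $\zeta_j^2\le C'u/\phi(T+6)$. Integrating gives
$$\mathbb E\big[\zeta_j(Z_j)^2+\zeta_j'(Z_j)^2\big]\le ue^{C'T}.$$

Fix $|S|=s$ and write $\zeta=(\zeta_j(Z_j))_{j\in S}$. A change of variables, Gaussian integration by parts and (A1) give
$$\mathrm{KL}\big(\mathrm{Law}(Z_S+\zeta)\,\|\,N_{\Sigma_{SS}}\big)=\tfrac12\mathbb E\,\zeta^\top\Sigma_{SS}^{-1}\zeta+\sum_{j\in S}\mathbb E\big[\zeta_j'-\log(1+\zeta_j')\big]\le su\,e^{C'T}\le\eta/2.$$
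The symbol $\chi(X)_S$ is the box containing $Z_S+\zeta$, unless $|Z_j|>T$ for some $j\in S$. This exception has probability at most $se^{-T^2/2}=\eta$, so it contributes at most $2\eta$ in squared Hellinger distance. The triangle inequality gives the bound $2(\eta/2)+2(2\eta)=5\eta$. □

## D PROOF OF COROLLARY 4.1

The restricted-eigenvalue assumption implies (A1). Work on the event of Theorem 2.1. Write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $\|x\|_*^2=\|x\|_\Sigma^2+\|x\|_1^2/(s-1)$. Polarizing (5) gives
$$|x^\top(\widehat\Sigma-\Sigma)y|\le2\varepsilon\|x\|_*\|y\|_*.$$

Let $w=(1,-\beta^\star)$ or $w=\theta_j^\star$, and let $S$ be its support. In both cases $|S|\le s$ and $\|w\|_\Sigma^2\le1/\kappa$, so $\|w\|_*\le C$. Let $w+x$ be any feasible point whose objective value is at most that of $w$. In the regression problem, feasibility means $x_1=0$. The population normal equations give
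$$\tfrac12x^\top\widehat\Sigma x+x^\top(\widehat\Sigma-\Sigma)w+\lambda(\|x\|_1-2\|x_S\|_1)\le0.$$
The middle term is at most $C_1\varepsilon(\|x\|_\Sigma+\|x\|_1/\sqrt s)$ in absolute value. Take $C_\lambda=2C_1$.

Either $\|x_S\|_1\le\|x\|_1/8$, or $x$ lies in the cone with constant $7$ and $\|x_S\|_1\le\sqrt{s/\kappa}\,\|x\|_\Sigma$. In both cases,
$$\tfrac12x^\top\widehat\Sigma x+\tfrac\lambda4\|x\|_1\le C\varepsilon\|x\|_\Sigma.$$
Hence $\|x\|_1\le C\sqrt s\,\|x\|_\Sigma$. For $\varepsilon\le c$, inequality (5) then gives $x^\top\widehat\Sigma x\ge\|x\|_\Sigma^2/2$. Therefore $\|x\|_\Sigma\le C\varepsilon$ and $\|x\|_1\le C\varepsilon\sqrt s$. In particular the sublevel set is bounded, so a minimizer exists.

Finally, apply the sampling argument of Section 3.4 to $\Sigma-\kappa I$. It gives $\kappa\|x\|_2^2\le\|x\|_*^2\le C\varepsilon^2$. □
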